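\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{lmodern}
\usepackage[a4paper,left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Sharp bounds for the acceleration of the strongly convergent forward-backward algorithm by variable step sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent \textbf{Abstract.} Bo\c{t} and Meier introduced a Tikhonov regularized forward-backward algorithm with variable step sizes, which converges strongly to the solution of minimum norm, and observed numerically that varying the step size makes it faster. We determine how large this gain can be for the Tikhonov sequence $\beta_n = n/(n+1)$. If, on a given problem, some step sizes make the iterates converge with order $\mu \in (0,1]$, that is, essentially like $n^{-\mu}$, then every constant step size gives order at least $\mu/2$. For parameters of bounded variation the bound improves to $\min\{3\mu/4, 1/2\}$ if their increments are $O(1/n)$, and to $\min\{\mu, 1/2\}$ if the problem is affine. All three bounds are attained for every $\mu$. In particular, there is a smooth convex function of two variables for which bounded nondecreasing step sizes double the order obtained with any constant step size. We also show that the algorithm with constant step size can be polynomially slower than the Tikhonov regularization curve, and that $3/4$ is again the sharp factor.

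\section{Introduction}

Let $\mathcal{H}$ be a real Hilbert space, let $A : \mathcal{H} \rightrightarrows \mathcal{H}$ be maximally monotone and let $B : \mathcal{H} \to \mathcal{H}$ be $\beta$-cocoercive. We assume that $A+B$ has a zero, and denote by $p$ its zero of minimum norm. Extending \cite{BCM}, Bo\c{t} and Meier \cite{BM} proposed to approximate $p$ by the iterative scheme
\begin{align}\label{alg}
y_n = \beta_n x_n, \qquad x_{n+1} = y_n + \lambda_n \big( J_{\gamma_n A}(y_n - \gamma_n B y_n) - y_n \big) \quad \forall n \geq 1,
\end{align}
where $J_{\gamma A} = (\Id + \gamma A)^{-1}$. Throughout this article $\beta_n := n/(n+1)$, as in all the experiments of \cite{BM}. We call $\pi = (\gamma_n, \lambda_n)_{n \geq 1}$ a \emph{schedule} if
\[ 0 < \gamma_n < 2\beta, \quad 0 < \lambda_n \leq 2 - \frac{\gamma_n}{2\beta} \quad \forall n \geq 1, \qquad \inf_{n} \gamma_n > 0, \quad \inf_n \lambda_n > 0. \]
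Put $d_n := |\gamma_{n+1} - \gamma_n| + |\lambda_{n+1} - \lambda_n|$. A schedule has \emph{bounded variation} if $\sum_n d_n < +\infty$, and it is \emph{regular} if, in addition, $d_n = O(1/n)$. By \cite[Theorem~2]{BM}, $x_n \to p$ strongly for every schedule of bounded variation.

The motivation for variable step sizes in \cite{BM} is speed, and it is supported by experiments in which they need fewer iterations than a particular constant step size. Is there a problem on which variable step sizes beat \emph{every} constant step size by more than a constant factor? If so, how large can the gain be?

The quantitative results known to us address other questions. For a constant schedule, $(y_n)_{n \geq 1}$ is a Halpern iteration \cite{Ha}. Rates for the residual of such iterations are given in \cite{SS, Li, CKL} and, for the scheme of \cite{BM}, in \cite{Ch1}, but they do not control $\|x_n - p\|$. For the iterates themselves there are rates of metastability \cite{DP, Ch2}, which can also be transferred from the Tikhonov regularization curve to Halpern's iteration \cite{Ko}, and there are rates of convergence under H\"older error bounds \cite{BGBS}. Variable step sizes are known to improve the worst-case behaviour of gradient descent \cite{AP}. In contrast, we compare two runs of \eqref{alg} on one and the same problem, without any error bound, and all step sizes stay in the classical range.

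We measure speed by the \emph{order of convergence}
\[ \rho(\pi) := \sup \{ \mu \in [0,1] : \|x_n - p\| = O(n^{-\mu}) \}. \]
Changing the starting point changes $x_n$ by $O(1/n)$, so this number depends only on the problem and the schedule. We call the problem \emph{affine} if the graphs of $A$ and $B$ are affine subspaces. We will prove that every constant schedule $\pi'$ satisfies
\[ \rho(\pi') \geq \left\{ \begin{array}{ll} \frac12 \rho(\pi) & \text{for every schedule } \pi, \\[3pt] \min\{\frac34 \rho(\pi), \frac12\} & \text{if } \pi \text{ is regular}, \\[3pt] \min\{\rho(\pi), \frac12\} & \text{if } \pi \text{ has bounded variation and the problem is affine} \end{array} \right. \]
(Theorems \ref{thm1} and \ref{thm2}), and that each bound is attained for every value of $\rho(\pi)$ in $(0,1]$, by all constant schedules simultaneously (Theorem \ref{thm3}). Thus variable step sizes can square the error bound, and they cannot do more. Even the explicit choice $\gamma_n = 1 - 1/\log(n+2)$ can multiply the order by $4/3$. The same arguments compare \eqref{alg} with the Tikhonov regularization curve (Corollary \ref{cor}).

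\section{The order of convergence for arbitrary step sizes}\label{sec2}

The letters $c$ and $C$ denote positive constants which may change from line to line. Like the constants implied by $O(\cdot)$ and $\asymp$, they may depend on the problem, the schedules, the starting points and fixed exponents, but not on the running indices. We refer to \cite{BC} for standard facts on monotone operators.

Let $G_\gamma := \frac{1}{\gamma}(\Id - J_{\gamma A}(\Id - \gamma B))$. Given a schedule $\pi$, we set
\[ \tau_n := \lambda_n \gamma_n, \quad t_n := (n+1)\tau_n, \quad g_n := G_{\gamma_n} y_n, \quad e_n := x_n - p, \quad v_n := p + t_n g_n. \]
Then $t_n \asymp n$, and \eqref{alg} reads $x_{n+1} = y_n - \tau_n g_n$ or, equivalently,
\begin{align}\label{rec}
(n+1) e_{n+1} = n e_n - v_n.
\end{align}
Quantities which belong to a second schedule $\pi'$ carry a prime.

If $g - By \in A(y - u)$ and $m - Bz \in A(z - \tilde u)$, then $\langle g - m - (By - Bz), y - z - (u - \tilde u) \rangle \geq 0$. By the cocoercivity of $B$ and Young's inequality,
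\begin{align}\label{mon0}
\langle g - m, y - z \rangle \geq \langle g - m, u - \tilde u \rangle - \frac{1}{4\beta} \|u - \tilde u\|^2.
\end{align}
We call $(z,m)$ a \emph{test pair} if $m - Bz \in A(z - \tilde\gamma m)$ for some $\tilde\gamma \in [0, 2\beta)$. This includes the points of the graphs of $A+B$ and of $G_{\tilde\gamma}$. Let $0 < \gamma < 2\beta$, $g = G_\gamma y$ and $\kappa(\gamma) := \gamma - \gamma^2/(4\beta)$. For $u = \gamma g$ and $\tilde u = \tilde\gamma m$, the right-hand side of \eqref{mon0} equals
\[ \kappa(\gamma)\|g\|^2 + \kappa(\tilde\gamma)\|m\|^2 - \Big(\gamma + \tilde\gamma - \frac{\gamma\tilde\gamma}{2\beta}\Big)\langle g, m \rangle. \]
Hence every test pair satisfies
\begin{align}\label{mon}
\langle g - m, y - z \rangle \geq \kappa(\gamma) \|g\|^2 - 2\beta \|g\| \|m\|.
\end{align}
The case $\tilde\gamma = \gamma$ also recovers the known fact that $G_\gamma$ is $\kappa(\gamma)$-cocoercive. Since $\tau_n \leq 2\kappa(\gamma_n)$, the operators $T_n := \Id - \tau_n G_{\gamma_n}$ are nonexpansive.

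The first lemma collects estimates of a familiar type (compare \cite{BM, Ch1}).

\begin{lemma}\label{basic}
(i) The sequence $(x_n)_{n \geq 1}$ is bounded, and so $\|x_n - y_n\| = O(1/n)$. Two sequences which satisfy \eqref{alg} for all large $n$, with the same schedule, differ by $O(1/n)$. \\
(ii) If $\pi$ has bounded variation, then $\|g_n\| = O(\log n / n)$ and $\|v_n\| = O(\log n)$. \\
(iii) If $\pi' = (\gamma, \lambda)$ is a constant schedule and $|\gamma_n - \gamma| + |\lambda_n - \lambda| = O(1/n)$, then $\rho(\pi) = \rho(\pi')$.
\end{lemma}

\begin{proof}
(i) As $T_n$ is nonexpansive and fixes $p$, we have $(n+1)\|e_{n+1}\| \leq n\|e_n\| + \|p\|$. For a second sequence, $(n+1)\|x_{n+1} - \tilde x_{n+1}\| \leq n \|x_n - \tilde x_n\|$.

(ii) By \cite[Lemma~3]{BM}, $\|\tilde\gamma G_{\tilde\gamma} y - \gamma G_\gamma y\| \leq |\tilde\gamma - \gamma| \|G_\gamma y\|$ for all $\gamma, \tilde\gamma > 0$ and $y \in \mathcal{H}$. Thus $\|T_{n+1} y_n - T_n y_n\| \leq C d_n \|g_n\|$. With $s_n := \|x_{n+1} - x_n\|$ we have $\|g_n\| \leq C(s_n + 1/n)$ and
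\[ s_{n+1} \leq \|y_{n+1} - y_n\| + C d_n \|g_n\| \leq \frac{n+1}{n+2} s_n + \frac{C}{n^2} + C d_n \Big(s_n + \frac1n\Big). \]
So $a_n := 1 + (n+1)s_n$ satisfies $a_{n+1} \leq (1 + C d_n) a_n + C/n$, which gives $a_n = O(\log n)$.

(iii) In the same way, $(n+1)\|x_{n+1} - x'_{n+1}\| \leq n\|x_n - x'_n\| + C\|g'_n\|$. By (ii) it follows that $\|x_n - x'_n\| = O(\log^2 n/n)$.
\end{proof}

The next lemma turns one fast run of the algorithm into information about all test pairs. It is a discrete analogue of B\'enilan's integral inequality \cite{Be}. Averaging monotonicity inequalities is also the idea behind the transportation formula of \cite{BSS}. By \emph{weights} we mean a finitely supported nonnegative sequence $\phi = (\phi_k)_{k \in \mathbb{Z}}$ with sum $1$, and we write $\Var \phi := \sum_k |\phi_{k+1} - \phi_k|$.

\begin{lemma}\label{key}
Suppose that $\|e_k\| = O(k^{-\mu})$ with $0 < \mu < 1$, and fix $K \geq 1$. Let $N$ be large and $h := N^{-\mu}$. For all weights $\phi$ supported in $[N/K, KN]$ and all test pairs $(z,m)$ with $\|m\| \leq K \log N/N$ it holds
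\[ \sum_k \phi_k \langle p + t_k m, z - x_k \rangle \geq - C N (\Var \phi)\, h \,(h + \|z - p\|) - C \varepsilon_N, \]
where $\varepsilon_N := h \log N$. If $\pi$ has bounded variation, one can take $\varepsilon_N := \log^2 N / N$.
\end{lemma}

\begin{proof}
From \eqref{mon} and $\tau_k \leq 2\kappa(\gamma_k)$ we obtain
\[ \|x_{k+1} - z\|^2 \leq \|y_k - z\|^2 + 2\tau_k \langle m, z - y_k \rangle + 4\beta \tau_k \|g_k\| \|m\|. \]
We multiply by $(k+1)/2$ and use the identity
\[ (k+1)\|y_k - z\|^2 = k\|x_k - z\|^2 + \|z\|^2 - \frac{k}{k+1}\|x_k\|^2. \]
Let $\Lambda_k := k(\frac12 \|e_k\|^2 - \langle e_k, z - p \rangle)$. Expanding the squares around $p$ and dropping the term $-\frac12\|e_k\|^2$ on the right, we arrive at
\[ \Lambda_{k+1} - \Lambda_k \leq \langle p + t_k m, z - x_k \rangle + \frac{\|x_k\|^2}{2(k+1)} + \tau_k \langle m, x_k \rangle + 2\beta t_k \|g_k\| \|m\|. \]
For $k \asymp N$ the last three terms are $O(\varepsilon_N)$. Indeed, $\|g_k\| = \|y_k - x_{k+1}\|/\tau_k \leq Ch$, and in the case of bounded variation Lemma \ref{basic}(ii) applies. Since $|\Lambda_k| \leq CNh(h + \|z-p\|)$, the claim follows by summation by parts.
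\end{proof}

\begin{theorem}\label{thm1}
Let $\pi$ be an arbitrary schedule and let $\pi'$ be a schedule of bounded variation, for instance a constant one. Then $\rho(\pi') \geq \frac12 \rho(\pi)$.
\end{theorem}

\begin{proof}
Let $0 < \mu < \rho(\pi)$. We fix $\theta > 0$ so small that, for large $N$,
\begin{align}\label{theta}
t_k < t'_N \quad \text{whenever } k \leq 2\theta N.
\end{align}
Apply Lemma \ref{key} to the test pair $(y'_N, g'_N)$ and to the uniform weights on the integers of $[\theta N, 2\theta N]$. With $\bar t := \sum_k \phi_k t_k$, and because $|\langle p + t_k g'_N, e_k \rangle| \leq Ch\log N$ for these $k$, we get
\[ \langle p + \bar t g'_N, y'_N - p \rangle \geq -C N^{-\mu} \log N. \]
Inequality \eqref{mon} for the test pair $(p,0)$ gives $\langle g'_N, y'_N - p \rangle \geq 0$. Therefore $\bar t$ may be replaced by the larger number $t'_N$, and Lemma \ref{basic} yields $\langle v'_N, e'_N \rangle \geq -CN^{-\mu}\log N$. By \eqref{rec},
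\[ \|(N+1) e'_{N+1}\|^2 = \|N e'_N\|^2 - 2N \langle v'_N, e'_N \rangle + \|v'_N\|^2 \leq \|N e'_N\|^2 + C N^{1-\mu} \log N. \]
Summing these inequalities gives $\|e'_N\|^2 = O(N^{-\mu} \log N)$.
\end{proof}

\begin{remark} \upshape
Theorem \ref{thm1} allows $\pi$ to oscillate, so it also limits what alternating step sizes, as in \cite[Section~4.1]{BM}, can achieve. The step sizes $\gamma_n = 1 - 0.5/(n+1)$ of \cite[Section~4.2]{BM} fall under Lemma \ref{basic}(iii): on every problem they give the same order as their limit.
\end{remark}

\section{The order of convergence for regular step sizes and for affine problems}\label{sec3}

The proof of Theorem \ref{thm1} compares $x'_n$ with the fixed point $p$. To do better, we will compare it with a moving point $p + c_n$.

\begin{lemma}\label{track}
Let $\pi'$ be a constant schedule and $0 < \nu < \frac12$. Suppose that for every large $N$, with $r := N^{-\nu}$, there exist $c_n \in \mathcal{H}$ and $\eta_n \geq 0$, for $N \leq n \leq 2N$, such that
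\begin{gather}
\|c_N\| + \sum_{n=N}^{2N-1} \|c_{n+1} - c_n\| \leq Cr, \label{h1} \\
\langle v'_n, y'_n - p - c_n \rangle \geq -Cr\|y'_n - p\| - \eta_n \quad \forall n \in [N, 2N], \qquad \sum_{n=N}^{2N} \eta_n \leq CNr^2. \label{h2}
\end{gather}
Then $\|e'_n\| = O(n^{-\nu})$.
\end{lemma}

\begin{proof}
Let $U_n := n(e'_n - c_n)$, $X := \max_{N \leq n \leq 2N} \|U_n\|$ and $f_n := (n+1)c_{n+1} - nc_n$. By \eqref{h1}, $\sum_n \|f_n\| \leq CNr$ and $n\|y'_n - p\| \leq X + CNr$. By \eqref{rec}, $U_{n+1} + f_n = U_n - v'_n$. Using \eqref{h2} and Lemma \ref{basic}, we find
\begin{align*}
\|U_{n+1}\|^2 &\leq \|U_n - v'_n\|^2 + 2X\|f_n\| \\
&\leq \|U_n\|^2 + Cr(X + Nr) + 4N\eta_n + C\log^2 N + 2X\|f_n\|.
\end{align*}
Since $\log^2 N \leq Nr^2$ for large $N$, summation gives $X^2 \leq \|U_N\|^2 + CNrX + CN^2r^2$, and thus $X \leq \|U_N\| + CNr$. Consequently,
\[ \max_{N \leq n \leq 2N} n\|e'_n\| \leq N\|e'_N\| + CN^{1-\nu}. \]
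It remains to apply this successively to the powers of $2$.
\end{proof}

We will also use the \emph{Tikhonov regularization curve} $z_t := J_{t(A+B)}(0)$, $t > 0$, and the function
\[ D(t) := \tfrac12 \big( \|p\|^2 - \|z_t\|^2 \big) = -\langle p, z_t - p \rangle - \tfrac12 \|z_t - p\|^2. \]
The point $(z_t, -z_t/t)$ lies in the graph of $A+B$. Monotonicity gives $\|z_t\| \leq \|p\|$ and $(\|z_t\|/t - \|z_s\|/s)(\|z_t\| - \|z_s\|) \leq 0$ for $s,t > 0$. Hence $D$ is nonnegative and nonincreasing.

\begin{theorem}\label{thm2}
Let $\pi$ be a schedule of bounded variation and let $\pi'$ be a constant schedule. \\
(i) If $\pi$ is regular, then $\rho(\pi') \geq \min\{\frac34 \rho(\pi), \frac12\}$. \\
(ii) If the problem is affine, then $\rho(\pi') \geq \min\{\rho(\pi), \frac12\}$.
\end{theorem}

\begin{proof}
Let $0 < \mu < \rho(\pi)$, let $N$ be large and $h := N^{-\mu}$. We write $t'_n = (n+1)\tau'$ and take $\theta$ as in \eqref{theta}.

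We begin by constructing the points $c_n$. Given an integer $1 \leq W \leq \theta N$ and a real number $a \geq \theta N$, let $\phi_k(a)$ be the length of $[k, k+1] \cap [a, a+W]$, divided by $W$. These weights satisfy
\[ \Var \phi(a) \leq \frac{2}{W}, \qquad \sum_k |\phi_k(a) - \phi_k(\tilde a)| \leq \frac{2|a - \tilde a|}{W}. \]
The function $\bar t(a) := \sum_k \phi_k(a) t_k$ is continuous, with $\bar t(a) \geq ca$ and $\bar t(\theta N) < t'_N$. For $N \leq n \leq 2N$ let $a_n$ be the least $a \geq \theta N$ with $\bar t(a) = t'_n$. Then $a_n$ increases with $n$, and $a_n \leq CN$. We define
\[ c_n := \frac{1}{t'_n} \sum_k \phi_k(a_n) t_k e_k. \]
We have $\|c_n\| \leq Ch$ and $\|c_{n+1} - c_n\| \leq Ch\big((a_{n+1} - a_n)/W + 1/N\big)$. Therefore \eqref{h1} holds whenever $r \asymp hN/W$. From now on $\phi := \phi(a_n)$.

(i) We may assume that $\mu < 2/3$. Choose $W := \lceil Nh^{1/4} \rceil$ and $r := h^{3/4}$, so that $r \asymp hN/W$ and $\log^2 N/N \leq r^2$. Let $H_k := -\langle p, e_k \rangle$. By the definitions of $a_n$ and $c_n$,
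\[ \sum_k \phi_k \langle p + t_k g'_n, y'_n - x_k \rangle = \langle v'_n, y'_n - p - c_n \rangle + S_n, \quad \text{where } S_n := \sum_k \phi_k \Big(1 - \frac{t_k}{t'_n}\Big) H_k. \]
Thus Lemma \ref{key} gives
\begin{align}\label{main}
\langle v'_n, y'_n - p - c_n \rangle \geq -Cr\|y'_n - p\| - Cr^2 - S_n.
\end{align}
The obvious estimate $S_n = O(hW/N)$ is too weak. We gain a second factor $W/N$ on average by showing that the local means of $H_k$ follow the monotone function $D$.

For $t \asymp N$, $\zeta := z_t - p$ and $q_k := t_k/t$, a direct computation shows that
\[ \langle p - q_k z_t, z_t - x_k \rangle = (1 - q_k)(H_k - D(t)) - \frac{1 + q_k}{2}\|\zeta\|^2 + q_k \langle \zeta, e_k \rangle. \]
Let $\chi$ be any weights supported on indices $k \asymp N$ with $\Var \chi = O(1/W)$. Lemma \ref{key}, applied to the test pair $(z_t, -z_t/t)$, yields
\begin{align}\label{tik}
\sum_k \chi_k \Big(1 - \frac{t_k}{t}\Big)(H_k - D(t)) \geq \frac12 \|\zeta\|^2 - Cr\|\zeta\| - Cr^2 \geq -Cr^2.
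\end{align}
Taking $\chi = \phi(N)$ and $t = C_1 N$, with a constant $C_1$ so large that $t \geq 2t_k$ on the support of $\chi$, we get $D(C_1 N) \leq Ch$. As $N$ is arbitrary and $D$ is monotone,
\begin{align}\label{D}
D(t) = O(t^{-\mu}) \quad \text{as } t \to +\infty.
\end{align}

Since $\pi$ is regular, $|t_{k+1} - t_k| \leq C$. Hence there is an integer $M \asymp W$, independent of $n$, such that $\Delta := \tau' M$ satisfies $|t_k - t'_n| \leq \Delta/2$ on the support of $\phi$. Let $t^\pm := t'_n \pm \Delta = t'_{n \pm M}$. On this support the numbers $|t^\pm - t_k|/\Delta$ lie in $[\frac12, \frac32]$ and have increments $O(1/W)$. So, if $\psi$ are weights with the same support as $\phi$ and $\Var \psi = O(1/W)$, we can use \eqref{tik} with $t = t^\pm$ and with $\chi_k$ proportional to $\psi_k/|t^\pm - t_k|$. The result is
\begin{align}\label{sandwich}
D(t^+) - Cr^2 \frac{N}{W} \leq \sum_k \psi_k H_k \leq D(t^-) + Cr^2 \frac{N}{W}.
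\end{align}
We use the lower bound for $\psi = \phi$ and the upper bound for $\psi_k := \phi_k (t^+ - t_k)/\Delta$, whose sum is $1$ because $\bar t(a_n) = t'_n$. This gives
\[ S_n = \frac{\Delta}{t'_n} \sum_k (\psi_k - \phi_k) H_k \leq C\frac{W}{N} \big( D(t'_{n-M}) - D(t'_{n+M}) \big) + Cr^2. \]
The differences on the right are nonnegative. Their sum over $N \leq n \leq 2N$ telescopes, and by \eqref{D} it is at most $2M D(t'_{N-M}) \leq CWh$. Therefore
\[ \sum_{n=N}^{2N} \max\{S_n, 0\} \leq C\frac{W^2 h}{N} + CNr^2 \leq CNr^2. \]
Together with \eqref{main} this is \eqref{h2}, and Lemma \ref{track} gives $\|e'_n\| = O(n^{-3\mu/4})$.

(ii) We may assume that $\mu < 1/2$. Choose $W := \lfloor \theta N \rfloor$ and $r := h$. Let $\bar y$, $\bar g$ and $\bar u$ be the means of $y_k$, $g_k$ and $\gamma_k g_k$ with respect to the weights $\phi_k t_k/t'_n$. As the problem is affine, $\bar g - B\bar y \in A(\bar y - \bar u)$. By \eqref{mon0} and Lemma \ref{basic}(ii),
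\[ \langle t'_n g'_n - t'_n \bar g, y'_n - \bar y \rangle \geq -C\log^2 N/N. \]
Here $\bar y = p + c_n + O(1/N)$. Moreover, by \eqref{rec} and summation by parts,
\[ t'_n \bar g = -p - \sum_k \phi_k \big((k+1)e_{k+1} - ke_k\big) = -p + O(h). \]
Thus \eqref{h2} holds with $\eta_n = Ch^2$, and Lemma \ref{track} gives $\|e'_n\| = O(n^{-\mu})$.
\end{proof}

The regularization curve itself can play the role of the fast run.

\begin{corollary}\label{cor}
If $\|z_t - p\| = O(t^{-\mu})$ as $t \to +\infty$, for some $\mu > 0$, then $\rho(\pi') \geq \min\{\frac34 \mu, \frac12\}$ for every constant schedule $\pi'$.
\end{corollary}

\begin{proof}
We may assume that $\mu < 2/3$, and we repeat the proof of Theorem \ref{thm2}(i) with $t_k := t'_k$ and $x_k := z_{t_k}$. The recursion for $x_k$ was used there only to obtain \eqref{main}, \eqref{D} and \eqref{sandwich}. The last two now follow from $H_k = D(t_k) + \frac12\|e_k\|^2$ and the monotonicity of $D$. Further, \eqref{mon} gives $\langle x_k + t_k g'_n, y'_n - x_k \rangle \geq -C\log N/N$. Replacing the first $x_k$ by $p$ costs at most $Ch(h + \|y'_n - p\|)$, and averaging over $k$ yields \eqref{main}.
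\end{proof}

\section{Extremal examples}\label{sec4}

\begin{theorem}\label{thm3}
Let $\mu \in (0,1]$. For each of the three inequalities in Theorems \ref{thm1} and \ref{thm2} there exist a problem and a schedule $\pi$ which satisfy the respective hypotheses, such that $\rho(\pi) = \mu$ and equality holds for every constant schedule $\pi'$. The schedule $\pi$ can be chosen with $\lambda_n = 1$ and with nondecreasing step sizes.
\end{theorem}

This follows from the three propositions below. For Theorem \ref{thm1} we use Proposition \ref{ex1} if $\mu < 1$, and for Theorem \ref{thm2}(i) we use Proposition \ref{ex2} if $\mu \leq 2/3$. All remaining cases are covered by Proposition \ref{ex3}.

In all examples $\beta = 1$. By Lemma \ref{basic}(i) we may read off the order from $y_n$, and we may start the iteration at any index from any point. In the first two examples $A = 0$ and $p = (-1,0)$. Writing $y_n = p + (u_n, w_n)$, the scheme \eqref{alg} then becomes
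\begin{align}\label{uw}
(n+2)(u_{n+1}, w_{n+1}) = (n+1)(u_n, w_n) + (1,0) - t_n B y_n.
\end{align}

\subsection{A minimization problem}

In this example the iterates are pushed sideways while $1/t_n$ passes through certain short intervals. Variable step sizes can jump over these intervals, and constant ones cannot.

\begin{proposition}\label{ex1}
Let $\mu \in (0,1)$. There exist a convex function $f : \mathbb{R}^2 \to \mathbb{R}$ with $1$-Lipschitz gradient and a nondecreasing sequence $(\gamma_n)_{n \geq 1} \subseteq [1, \frac32]$ such that, for $A = 0$ and $B = \nabla f$, the schedule $(\gamma_n, 1)_{n \geq 1}$ gives $\|x_n - p\| \asymp n^{-\mu}$, while every constant schedule has order $\mu/2$.
\end{proposition}

\begin{proof}
Let $b_j := 10^{-j}$, $\sigma_j := b_j^{1/\mu}$ and $\delta_j := j^{-2}$. Let $\Psi$ be the convex function with $\Psi(0) = 0$ and $\Psi'(s) = \min\{1, \max\{0, s\}\}$. We define
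\begin{align*}
f(p + (u,w)) := \sum_{j \geq j_0} b_j \Big[ & \delta_j \sigma_j \Psi\Big(\frac{u}{b_j} - \frac{w}{\sqrt{b_j}} - 2\Big) + \delta_j \sigma_j \Psi\Big(\frac{u}{b_j} + \frac{w}{\sqrt{b_j}} - 5\Big) \\
& + \big(\sigma_{j-1} - (1 + 2\delta_j)\sigma_j\big) \Psi\Big(\frac{u}{b_j} - 8\Big) \Big].
\end{align*}
The $j$-th term is convex, it vanishes at $p$ together with its gradient, and this gradient has Lipschitz constant at most $2\sigma_{j-1}/b_j$. Since $\mu < 1$, we can fix $j_0 \geq 2$ so large that $\nabla f$ is $1$-Lipschitz, hence $1$-cocoercive, and that
\begin{align}\label{prod}
\prod_{j \geq j_0} \frac{1 + 3\delta_j}{1 - \delta_j} \leq \frac32.
\end{align}
We have $f \geq 0 = f(p)$, and $f > 0$ where $u > 0$. So $p$ is the minimizer of minimum norm.

Let $j > j_0$ and $|w| \leq \frac12\sqrt{b_j}$. For $b_j \leq u \leq 15b_j$ the terms with index less than $j$ vanish. In the terms with index greater than $j$ all arguments of $\Psi$ exceed $1$, so their gradients add up to $(\sigma_j, 0)$. Inspecting the $j$-th term, we obtain the following facts for such $w$.
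\begin{itemize}
\item[(F1)] The derivative $\partial_u f$ is nondecreasing in $u$. At $u/b_j = \frac32, 4, 8, 9$ it takes the values $\sigma_j$, $(1+\delta_j)\sigma_j$, $(1+2\delta_j)\sigma_j$, $\sigma_{j-1}$, respectively.
\item[(F2)] If $1 \leq u/b_j \leq \frac92$, then $\partial_w f + \sqrt{b_j}\, \partial_u f = \sqrt{b_j}\, \sigma_j$. If $7 \leq u/b_j \leq 15$, then $\partial_w f = 0$.
\item[(F3)] If $1 \leq u/b_j \leq 150$, then $|\partial_u f| \leq C\sigma_j$ and $|\partial_w f| \leq C\sigma_j\sqrt{b_j}$.
\end{itemize}
For (F3) we also used the same description with $j-1$ in place of $j$. Note that by \eqref{uw}
\begin{align}\label{du}
u_{n+1} - u_n = \frac{1 - u_n - t_n \partial_u f(y_n)}{n+2}.
\end{align}

First we consider a constant schedule, and assume that $\|y_n - p\| = O(n^{-\nu})$ for some $\nu > \mu/2$. For large $j$, the set
\[ I_j := \{ n : (1 + \delta_j/3)\sigma_j \leq 1/t_n \leq (1 + 2\delta_j/3)\sigma_j \} \]
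consists of $\asymp \delta_j/\sigma_j$ consecutive integers of size $\asymp 1/\sigma_j$, and
\begin{align}\label{small}
|u_n| + |w_n| \leq C\sigma_j^\nu = o\big(\delta_j^2 \sqrt{b_j}\big) \quad \forall n \in I_j.
\end{align}
On $I_j$ the increment \eqref{du} is $O(\log n/n) = o(b_j)$, by Lemma \ref{basic}(ii). By (F1) it is at least $c\delta_j\sigma_j$ when $u_n \leq \frac32 b_j$, and at most $-c\delta_j\sigma_j$ when $u_n \geq 4b_j$. In view of \eqref{small}, $u_n$ reaches $[b_j, \frac92 b_j]$ within $o(\delta_j/\sigma_j)$ steps and stays there for the rest of $I_j$. From then on, by \eqref{uw} and (F2), the quantity $(n+1)(w_n + \sqrt{b_j}\,u_n)$ increases in each step by
\[ \sqrt{b_j}\,(1 - t_n\sigma_j) \geq \tfrac14 \delta_j \sqrt{b_j}. \]
The total increase is at least $c\delta_j^2\sqrt{b_j}/\sigma_j$, which contradicts \eqref{small}. Thus every constant schedule has order at most $\mu/2$.

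Next we define the variable step sizes. Let $\lambda_n := 1$ and $\gamma_1 := 1$. For $n \geq 2$ let $\gamma_n$ be the least number $\geq \gamma_{n-1}$ for which $1/t_n$ lies in none of the open intervals $((1-\delta_j)\sigma_j, (1+3\delta_j)\sigma_j)$, $j \geq j_0$. Each interval causes at most one jump, so $\gamma_n \leq \frac32$ by \eqref{prod}. Let $n_j$ be the first $n$ with $1/t_n \leq (1-\delta_{j-1})\sigma_{j-1}$. For large $j$ we have $n_j \asymp n_{j+1} - n_j \asymp 1/\sigma_j$ and
\begin{align}\label{phase}
(1+3\delta_j)\sigma_j \leq 1/t_n \leq (1-\delta_{j-1})\sigma_{j-1} \quad \text{for } n_j \leq n < n_{j+1}.
\end{align}
For a large $j_1$ we start at the index $n_{j_1}$ from $(u,w) = (8b_{j_1 - 1}, 0)$, and we show by induction on $j \geq j_1$ that
\begin{align}
7b_{j-1} \leq u_n \leq 15b_{j-1}, \quad & (n+1)|w_n| \leq b_{j-1}/\sigma_{j-1} && \text{for } n = n_j, \label{inda} \\
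7b_j \leq u_n \leq 150b_j, \quad & (n+1)|w_n| \leq b_j/\sigma_j && \text{for } n_j \leq n \leq n_{j+1}. \label{indb}
\end{align}
Assume \eqref{inda}. As long as the bounds in \eqref{indb} hold, we have $|w_n| \leq Cb_j \leq \frac12\sqrt{b_j}$, and the increment \eqref{du} is $O(\sigma_j) = o(b_j)$ by (F3). By (F1) and \eqref{phase}, it is positive when $u_n \leq 8b_j$ and at most $-c\delta_j\sigma_j$ when $u_n \geq 9b_j$. So $u_n$ descends into $[7b_j, 15b_j]$ within $O(b_j/(\delta_j\sigma_j)) = o(1/\sigma_j)$ steps and then stays there. By (F2) and (F3), $(n+1)w_n$ changes only during the descent, and in total by
\[ O\big(b_j^{3/2}/(\delta_j\sigma_j)\big) = o(b_j/\sigma_j). \]
Since $b_{j-1}/\sigma_{j-1} = 10^{1 - 1/\mu}\, b_j/\sigma_j$ and $10^{1-1/\mu} < 1$, the bounds \eqref{indb} persist up to $n_{j+1}$, and \eqref{inda} holds for $j+1$.

From \eqref{indb} we get $\|y_n - p\| \asymp n^{-\mu}$. By Theorem \ref{thm1}, every constant schedule therefore has order exactly $\mu/2$.
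\end{proof}

\subsection{A monotone equation}

In this example the first coordinate drives a rotation in the other two. Every constant step size is in resonance with the rotation, and a slow drift of the step size destroys the resonance.

\begin{proposition}\label{ex2}
Let $\mu \in (0,1)$. There exists a $1$-cocoercive operator $B : \mathbb{R}^3 \to \mathbb{R}^3$ such that, for $A = 0$, the following statements hold: \\
(i) $\|z_t - p\| \asymp t^{-\mu}$ as $t \to +\infty$; \\
(ii) $\|x_n - p\| \asymp n^{-3\mu/4}$ for every constant schedule; \\
(iii) the regular schedule $\gamma_n = 1 - 1/\log(n+2)$, $\lambda_n = 1$, has order $\mu$.
\end{proposition}

\begin{proof}
We identify $\mathbb{R}^3$ with $\mathbb{R} \times \mathbb{C}$, and set $q := 1/\mu > 1$ and $a := \mu/4$. For $(u,w)$ in the convex set $\Omega := \{ (u,w) : 0 < u \leq \bar u, \ |w| \leq u^{3/4} \}$, where $\bar u > 0$ is small, we define
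\[ B(p + (u,w)) := \Big( u^q, \ u^q \big[ (1 - iau^{-1/4}) w - u^{3/4} \exp(iu^{-1/4}) \big] \Big). \]
The derivative $B'$ maps $d = (\xi, \eta)$ to $(qu^{q-1}\xi, \ b\xi + u^q(1 - iau^{-1/4})\eta)$, where on $\Omega$, as $u \to 0$,
\[ |b| \leq \big( a(q - \tfrac14) + \tfrac14 + o(1) \big) u^{q-1/2} \leq u^{q-1/2}. \]
Hence, if $\bar u$ is small enough,
\[ \langle B'd, d \rangle \geq \tfrac12 \big( u^{q-1}\xi^2 + u^q|\eta|^2 \big) \geq C\big( u^{2q-2}\xi^2 + u^{2q-1/2}|\eta|^2 \big) \geq \|B'd\|^2. \]
So $\Id - 2B$ is nonexpansive on $p + \Omega$. By Kirszbraun's theorem it has a nonexpansive extension to $\mathbb{R}^3$, and this extends $B$ to a $1$-cocoercive operator. By continuity, $Bp = 0$.

For large $t$, the equation $z + tBz = 0$ is solved by $z = p + (u,w)$ with $tu^q = 1 - u$ and with $w$ determined by a linear equation, which gives $|w| \leq u/a \leq u^{3/4}$. This proves (i). It also shows that $p$ is the zero of minimum norm, because $z_t \to p$ and $\|z_t\|$ never exceeds the norm of a zero.

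We treat (ii) and (iii) together. We have $\tau_n = \tau(n)$, where $\tau$ is a constant function or $\tau(s) = 1 - 1/\log(s+2)$. In both cases $t_{n+1}/t_n = 1 + (1 + o(1))/n$. Let $b_n := t_n^{-\mu}$ and $\omega_n := t_n^a = b_n^{-1/4}$. We start at a large index $n_0$ from $(u,w) = (b_{n_0}, 0)$, and we claim that
\begin{align}\label{inv}
|u_n - b_n| \leq b_n^2, \qquad |w_n| \leq 0.9\, b_n^{3/4} \qquad \forall n \geq n_0.
\end{align}
Assume these bounds for some $n$. Then $(u_n, w_n) \in \Omega$, and \eqref{uw} gives
\[ (n+2)(u_{n+1} - b_{n+1}) = \Big( n + 1 - \frac{q + o(1)}{b_n} \Big)(u_n - b_n) - (1 - \mu + o(1))\, b_n. \]
As $q > 1$ and $1/b_n = o(n)$, the modulus of the right-hand side is at most $(n+1)b_n^2 - (\mu + o(1))b_n \leq (n+2)b_{n+1}^2$. Further, $t_n u_n^q = 1 + O(b_n)$ and $u_n^{-1/4} = \omega_n + O(b_n^{3/4})$. Therefore
\begin{align}\label{w}
(n+2) w_{n+1} &= (n + ia\omega_n) w_n + b_n^{3/4} e^{i\omega_n} + O(b_n^{3/2}) \nonumber \\
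&= n e^{ia\omega_n/n} w_n + b_n^{3/4} e^{i\omega_n} + O(b_n).
\end{align}
The modulus of this expression is at most $(0.9n + 1 + o(1))b_n^{3/4}$, whereas
\[ 0.9(n+2)b_{n+1}^{3/4} = 0.9\big(n + 2 - \tfrac34\mu + o(1)\big)b_n^{3/4} \geq (0.9n + 1.1)b_n^{3/4}. \]
This proves \eqref{inv} by induction.

Multiplying \eqref{w} by $n+1$ and solving the recursion, we obtain
\begin{align}\label{sum}
n(n+1)|w_n| = \Big| \sum_{j=n_0}^{n-1} (j+1) b_j^{3/4} e^{i\psi_j} \Big| + O(n^{2-\mu}), \quad \text{where } \psi_j := \omega_j - a\sum_{l=1}^{j} \frac{\omega_l}{l}.
\end{align}
Taylor's formula for $\omega(s) := ((s+1)\tau(s))^a$ gives
\[ \psi_{j+1} - \psi_j = \chi(j) + O(j^{a-2}), \quad \text{where } \chi(s) := a\,\omega(s) \frac{d}{ds}\log \tau(s). \]
So $\psi_j$ differs from $\tilde\psi_j := \sum_{l=n_0}^{j-1} \chi(l)$ by a constant plus $O(j^{a-1})$, and \eqref{sum} remains true with $\tilde\psi_j$ in place of $\psi_j$.

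If $\tau$ is constant, then $\chi = 0$ and $|w_n| \asymp n^{-3\mu/4}$. Since $u_n \asymp n^{-\mu}$, this proves (ii).

In the other case $\chi(s) \asymp s^{a-1}/\log^2 s$, and $\chi$ is eventually decreasing. The Kusmin--Landau inequality \cite{Mo} states that a sum of consecutive terms $e^{i\tilde\psi_j}$ is $O(1/\epsilon)$, with an absolute constant, if the increments of $\tilde\psi_j$ are monotone and lie in $[\epsilon, 1]$. By summation by parts, the sum in \eqref{sum} is therefore $O(n^{1-3\mu/4}/\chi(n)) = O(n^{2-\mu}\log^2 n)$. Hence $|w_n| = O(n^{-\mu}\log^2 n)$, which together with $u_n \asymp n^{-\mu}$ proves (iii).
\end{proof}

\subsection{A split feasibility problem}

Let $L : \mathcal{H} \to \mathcal{G}$ be a linear operator between Hilbert spaces with $\|L\| \leq 1$, let $V \subseteq \mathcal{H}$ be a closed subspace on which $L$ is injective, and let $p \in \mathcal{H}$. Then $p$ is the only solution of the split feasibility problem
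\begin{align}\label{sfp}
\text{find } x \in p + V \text{ such that } Lx \in \{Lp\}.
\end{align}
As in \cite[Section~4.2]{BM}, we take for $A$ the normal cone operator of $p + V$, and $Bx := L^*L(x - p)$. This problem is affine. With $Y_n := (n+1)(y_n - p)$, the scheme \eqref{alg} reads
\begin{align}\label{lin}
Y_{n+1} = E_n Y_n - p, \quad \text{where } E_n := (1 - \lambda_n)\Id + \lambda_n \operatorname{P}_V (\Id - \gamma_n L^*L).
\end{align}

\begin{proposition}\label{ex3}
Let $\mu \in (0,1]$. There exists a problem of the form \eqref{sfp} on which a regular schedule with $\lambda_n = 1$ and nondecreasing step sizes has order $\mu$, while every constant schedule has order $\min\{\mu, \frac12\}$.
\end{proposition}

\begin{proof}
First let $\mu = 1$. We index sequences in $\ell^2$ by $j \geq 2$, and set $N_j := 2^{j!}$, $s_j := 1/N_j$ and $\Gamma_j := 1 - 2^{-j}$. Let $\mathcal{H} := \ell^2 \times \ell^2$, $V := \ell^2 \times \{0\}$, $\mathcal{G} := \ell^2$ and
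\[ (L(u,w))_j := s_j u_j + (1 - s_j^2)^{1/2} w_j. \]
Let $p$ be the point whose first component is $(\Gamma_j s_j 2^{-j})_{j \geq 2}$ and for which $Lp = (2^{-j})_{j \geq 2}$. If $\lambda_n = \lambda$ is constant, then $Z_n := Y_n + p/\lambda$ satisfies $Z_{n+1} = E_n Z_n - \operatorname{P}_V(\Id - \gamma_n L^*L)p$. We start from $Z_1 = 0$. Then $Z_n \in V$ for all $n$, and its coordinates obey
\[ Z_{n+1,j} = (1 - \lambda\gamma_n s_j^2) Z_{n,j} + (\gamma_n - \Gamma_j) s_j 2^{-j}. \]

Take $\lambda := 1$, $\gamma_n := \Gamma_2$ for $n \leq N_2$ and $\gamma_n := \Gamma_j$ for $N_j \leq n \leq N_{j+1}/2$, and interpolate linearly in the gaps. This schedule is regular. Let $j \geq 3$ and $N_j/2 \leq n \leq N_{j+1}/2$. For $l \geq j$, the $l$-th coordinate has received at most $N_l$ nonzero forcing terms, so $|Z_{n,l}| \leq 2^{-l}$. For $l < j$, a geometric series gives $|Z_{n,l}| \leq 2^{1-l} N_l$. Hence $\|Z_n\| \leq CN_{j-1} \leq C(2n)^{1/j}$, and the schedule has order $1$.

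For a constant schedule $(\gamma, \lambda)$ we have $|\gamma - \Gamma_j| \geq 2^{-j}$ for all large $j$. At $n = N_j^2 + 1$ it follows that
\[ |Z_{n,j}| \geq 4^{-j} s_j \sum_{l=0}^{N_j^2 - 1} (1 - \lambda\gamma s_j^2)^l \geq c\, 4^{-j} N_j = n^{1/2 - o(1)}. \]
So the order is at most $1/2$, and by Theorem \ref{thm1} it equals $1/2$.

Now let $\mu < 1$, and consider the second problem given by $\mathcal{H} = V = \mathcal{G} = \ell^2$, $(Lx)_j := 2^{-j/2} x_j$ and $p_j := 2^{-\mu j}$. Here \eqref{lin} becomes $Y_{n+1,j} = (1 - \tau_n 2^{-j}) Y_{n,j} - p_j$, where $c \leq \tau_n \leq 2$. Starting from $Y_1 = 0$, we get $|Y_{n,j}| \asymp 2^{-\mu j} \min\{n, 2^j\}$ for $n \geq 2$, and so $\|Y_n\| \asymp n^{1-\mu}$. Thus every schedule has order $\mu$ on this problem. The product of the two problems is again of the form \eqref{sfp}, and the order of a schedule on it is the smaller of its orders on the factors.
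\end{proof}

\begin{remark} \upshape
(i) Proposition \ref{ex2} shows that Corollary \ref{cor} is sharp for $\mu \leq 2/3$. It also provides a firmly nonexpansive mapping $\Id - B$ of $\mathbb{R}^3$ for which Halpern's iteration converges polynomially more slowly than the regularization curve.

(ii) The operator in Proposition \ref{ex2} is not a gradient. We have not determined the best possible bound in Theorem \ref{thm2}(i) for minimization problems when $\rho(\pi) < 2/3$, and we have not treated Tikhonov sequences other than $\beta_n = n/(n+1)$.
\end{remark}

\end{document}
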